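# Eyring–Kramers asymptotics of the logarithmic Sobolev constant for continuous spin systems, uniformly in the volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spin system on $\mathbb Z^d$ with one-site potential $x^4-\beta x^2$ and nearest-neighbour coupling $J=K/\beta$, where $K\ge0$ is fixed and $\beta\to\infty$. Its logarithmic Sobolev constant, divided by the Kramers rate, converges to that of a Glauber dynamics for the Ising model at inverse temperature $K$. For every $K$, the additive error tends to zero uniformly over all finite volumes and over boundary conditions that are bounded on the scale of the wells (Theorem 1.1). On the same scale we find the limit of the infimum over all volumes and all boundary conditions, both for this constant and for the spectral gap. These limits are positive exactly when $K$ is subcritical (Theorem 1.2). One ingredient is a volume-independent Hölder estimate for the logarithmic Sobolev constant of discrete spins with bounded, exponentially decaying interactions (Theorem 1.3).

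## 1. Introduction

For a finite set $\Lambda\subset\mathbb Z^d$ and $\omega\in\mathbb R^{\mathbb Z^d}$, let
$$U_\Lambda^\omega(x)=\sum_{i\in\Lambda}(x_i^4-\beta x_i^2)-2J\sum_{\langle ij\rangle\cap\Lambda\ne\emptyset}x_ix_j,\qquad x_j:=\omega_j\ \text{ for }j\notin\Lambda .$$
Let $\mu\propto e^{-U_\Lambda^\omega}dx$ and $D(f)=\mu(|\nabla f|^2)$. The spectral gap $\lambda_1(U_\Lambda^\omega)$ and the logarithmic Sobolev constant $\sigma(U_\Lambda^\omega)$ are the largest constants in
$$\lambda_1\operatorname{Var}_\mu(f)\le D(f),\qquad \sigma\operatorname{Ent}_\mu(f^2)\le 2D(f).\tag{1.1}$$
See [2] for a survey of these inequalities.

Combining one-dimensional estimates with the criterion of [3], Chen [1; Theorem 6.3] obtained an explicit lower bound, which for large $\beta$ reads
$$\inf_\Lambda\inf_\omega\sigma(U_\Lambda^\omega)\ge\frac{4+o(1)}{e\beta}\,e^{-\beta^2/4}-4dJ .$$
He also showed that the exponent $\beta^2/4$ is exact for a single site. The bound requires $J$ to be exponentially small, whereas the interaction begins to affect the measure only when $J$ is of order $1/\beta$. We ask for the exact asymptotics of these infima on the scale $J=K/\beta$, including the prefactor.

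The answer involves discrete spins. Let $\rho$ be a positive probability measure on $\{\pm1\}^S$, where $S\subset\mathbb Z^d$ is finite. Write $s^i$ for $s$ flipped at $i$, $s^{i\pm}$ for $s$ with $s_i$ set to $\pm1$, and $s_{\setminus i}$ for $s$ without its $i$th component. Put $\nabla_ig=g(s^{i+})-g(s^{i-})$ and
$$t_i^\rho=\tfrac12\nabla_i\log\rho,\qquad \mathcal E_\rho(g)=\sum_{i\in S}\sum_{s_{\setminus i}}\sqrt{\rho(s^{i+})\rho(s^{i-})}\,(\nabla_ig)^2 .$$
We call $t_i^\rho$ the local field. The form $\mathcal E_\rho$ belongs to the Glauber dynamics with flip rates $e^{-s_it_i^\rho}$, and it defines $\lambda_1(\rho)$ and $\sigma(\rho)$ as in (1.1).

For $\eta\in\mathbb R^{\mathbb Z^d}$, let
$$\rho_\Lambda^\eta(s)\propto\exp\Big[K\sum_{\langle ij\rangle\cap\Lambda\ne\emptyset}s_is_j\Big],\qquad s_j:=\eta_j\ \text{ for }j\notin\Lambda,$$
be the Ising measure. Let $K_c$ be its critical point, with $K_c=\infty$ if $d=1$. Finally, the Kramers rate of $x^4-\beta x^2$ is
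$$\kappa_\beta=\frac{\sqrt2}{\pi}\,\beta\,e^{-\beta^2/4}.$$

**Theorem 1.1.** *Fix $d\ge1$, $K\ge0$ and $B<\infty$. Let $J=K/\beta$ and $\omega=\sqrt{\beta/2}\,\eta$. Then*
$$\lim_{\beta\to\infty}\ \sup_\Lambda\ \sup_{\|\eta\|_\infty\le B}\bigg|\frac{\sigma(U_\Lambda^\omega)}{\kappa_\beta}-\sigma(\rho_\Lambda^\eta)\bigg|=0 .$$
*If $K<K_c$, the same holds with $\lambda_1$ in place of $\sigma$.*

The first assertion needs no mixing condition. In the next result the boundary conditions are unrestricted. Set
$$\sigma^*(K)=\inf_\Lambda\inf_{\eta\in\mathbb R^{\mathbb Z^d}}\sigma(\rho_\Lambda^\eta),\qquad \lambda^*(K)=\inf_\Lambda\inf_{\eta\in\mathbb R^{\mathbb Z^d}}\lambda_1(\rho_\Lambda^\eta).$$

**Theorem 1.2.** *Fix $d\ge1$ and $K\ge0$, and let $J=K/\beta$. As $\beta\to\infty$,*
$$\inf_\Lambda\inf_{\omega\in\mathbb R^{\mathbb Z^d}}\sigma(U_\Lambda^\omega)=\big(\sigma^*(K)+o(1)\big)\kappa_\beta,\qquad \inf_\Lambda\inf_{\omega\in\mathbb R^{\mathbb Z^d}}\lambda_1(U_\Lambda^\omega)=\big(\lambda^*(K)+o(1)\big)\kappa_\beta .$$
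*Each of $\sigma^*(K)$ and $\lambda^*(K)$ is positive if and only if $K<K_c$.*

The signs of the continuous spins are not exactly Ising distributed, and the discrepancy between the two Hamiltonians grows with the volume. Thus the usual bounded perturbation argument does not apply. We use the following result instead, in which $|i-j|$ is the graph distance.

**Theorem 1.3.** *Let $\rho^0,\rho^1$ be positive probability measures on $\{\pm1\}^S$. Suppose that the local fields of both satisfy*
$$|t_i|\le B,\qquad|\nabla_jt_i|\le Be^{-|i-j|},\tag{1.2}$$
*and that the differences $t_i^{\rho^1}-t_i^{\rho^0}$ satisfy (1.2) with $\varepsilon$ in place of $B$. Then, with $p=2d+2$ and $C=C(d,B)$,*
$$|\sigma(\rho^1)^p-\sigma(\rho^0)^p|\le C\varepsilon .$$
*Moreover, $|\log(\lambda_1(\rho^1)/\lambda_1(\rho^0))|\le C\varepsilon\,\sigma(\rho^0)^{-p}$ whenever the right-hand side is at most $1$.*

In a fixed dimension, Eyring–Kramers formulas are proved in [6], [7] for eigenvalues and in [8] for the logarithmic Sobolev constant. The resemblance between a finite, weakly coupled bistable chain and a Glauber dynamics is described in [9]. Formulas uniform in the dimension are obtained in [10]–[12] for Allen–Cahn type systems, where strong coupling leaves only two wells. Here there are $2^{|\Lambda|}$ wells when $\eta$ is bounded, and $|\Lambda|$ may be arbitrarily large compared with $\beta$. Uniform positivity of the logarithmic Sobolev constant under a susceptibility bound is due to [4], [5]. Those results do not identify the prefactor, and we use [5] only for positivity.

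Several of our tools are borrowed. The splitting of entropy between wells follows [8]. The conditioning arguments are in the tradition of [16], [17], and the convexifying Gaussian variable is a truncated version of the one in [18]. Lemma 2.1 rests on an argument of Holley and Stroock [15]. The orthogonal flow in §2 is modelled on quasi-adiabatic continuation [13], which is known to give stability of quantum spectral gaps [14]. The point here is that such a flow also controls entropy.

Theorem 1.3 is proved in §2, and a single site is studied in §3. The lower and upper estimates of $\sigma$ occupy §4 and §5. The proofs of Theorems 1.1 and 1.2 are completed in §6.

## 2. Continuity of the constants for discrete spins

In this section $C$ depends only on $d$ and $B$. For $u\in[0,1]$ let $\rho_u\propto(\rho^0)^{1-u}(\rho^1)^u$. These measures satisfy (1.2), and the test function $s_i$ shows that $\sigma(\rho_u)\le\lambda_1(\rho_u)\le C$.

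Write $\rho=\rho_u$, and let $L$ and $P_r$ be its Glauber generator and semigroup. With $w=\log(\rho^1/\rho^0)$, set
$$\psi=\int_0^\infty\big(P_rw-\rho(w)\big)\,dr,\qquad\text{so that}\qquad\partial_u\rho=-\rho\,L\psi .$$

**Lemma 2.1.** *For every $i$,*
$$\|\nabla_i\psi\|_\infty+\sum_j\|\nabla_i\nabla_j\psi\|_\infty\le\alpha:=C\varepsilon\,\sigma(\rho)^{-p}.$$

*Proof.* Order the sites, and let $w_k(s)=w(s_{\le k},+)-w(s_{<k},+)$, where "$+$" means that the remaining spins are set to $+1$. Then $w=\text{const}+\sum_kw_k$, $|w_k|\le2\varepsilon$ and $|\nabla_jw_k|\le2\varepsilon e^{-|j-k|}$.

The propagation estimate [19; Theorem I.3.9] states that
$$\|\nabla_jP_rg\|_\infty\le\sum_l(e^{rM})_{jl}\|\nabla_lg\|_\infty,$$
where $M_{jl}\le Ce^{-|j-l|}$ bounds the dependence of the flip rate at $l$ on $s_j$. Hence, for some $v=v(d,B)\ge1$,
$$\|\nabla_jP_rw_k\|_\infty\le C\varepsilon\,e^{vr-|j-k|/2}.\tag{2.1}$$

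Let $g=P_rw_k-\rho(w_k)$. By (2.1), the spins outside a ball of radius $C(1+r)$ about $k$ change $g$ by at most $C\varepsilon e^{-r}$. Each configuration on this ball has probability at least $e^{-C(1+r)^d}$. Therefore
$$\|g\|_\infty\le C\varepsilon e^{-r}+e^{C(1+r)^d/q}\|g\|_{L^q(\rho)} .$$
Take $T=1+1/\sigma(\rho)$ and $q=1+e^{r/T}$. Hypercontractivity [20; Theorem 3.5] and the spectral gap, each used for time $r/2$, give $\|g\|_q\le C\varepsilon e^{-r/(2T)}$.

Put $r_0=CT\log(2T)$. For $r\ge r_0$ we have $(1+r)^d\le q$, while $\|g\|_\infty\le4\varepsilon$ for all $r$. It follows that $\|g\|_\infty\le C\varepsilon e^{-r/r_0}$ for all $r\ge0$.

Let $n=|i-k|\vee|j-k|$. Using (2.1) for $r\le n/(4v)$ and the last bound afterwards, we get
$$\int_0^\infty\|\nabla_i\nabla_jP_rw_k\|_\infty\,dr\le C\varepsilon\,r_0\,e^{-n/(4vr_0)} .$$
The sum over $j$ and $k$ is at most $C\varepsilon r_0^{2d+1}\le C\varepsilon\sigma(\rho)^{-p}$. The first difference is treated in the same way, with $n=|i-k|$. ∎

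*Proof of Theorem 1.3.* We may assume $\alpha\ge\varepsilon$.

(a) Work in $\ell^2(\{\pm1\}^S)$. Let $\Omega=\sqrt\rho$ and
$$X\phi(s)=\sum_jb_j(s)\phi(s^j),\qquad b_j(s)=\tfrac12\big(\psi(s)-\psi(s^j)\big).$$
The operator $X$ is antisymmetric. Since the flip rates are $\Omega(s^j)/\Omega(s)$, we have $X\Omega=-\frac12\Omega L\psi=\partial_u\Omega$.

Let $\phi$ be any solution of $\partial_u\phi=X\phi$, and put $f=\phi/\Omega$. Then $\rho(f^2)=\|\phi\|^2$ and $\rho(f)=\langle\phi,\Omega\rangle$ do not depend on $u$.

(b) Writing $z=s_{\setminus i}$, we have $\mathcal E_\rho(f)=\sum_i\|Y_i\phi\|^2$, where
$$Y_i\phi(z)=e^{-t_i(z)/2}\phi(z,+)-e^{t_i(z)/2}\phi(z,-).$$
Let $X_i\varphi(z)=\sum_{j\ne i}b_j(z,+)\varphi(z^j)$ and $R_i=\partial_uY_i+Y_iX-X_iY_i$. As $X_i$ is antisymmetric,
$$\partial_u\|Y_i\phi\|^2=2\langle Y_i\phi,R_i\phi\rangle .$$
In $R_i\phi(z)$, the coefficients of $\phi(z,\pm)$ are bounded by $m_{ii}:=C\alpha$. Those of $\phi(z^j,\pm)$ are
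$$\pm\big[e^{\mp t_i(z)/2}b_j(z,\pm)-e^{\mp t_i(z^j)/2}b_j(z,+)\big],$$
and they are bounded by $m_{ij}:=C(\|\nabla_i\nabla_j\psi\|_\infty+\alpha e^{-|i-j|})$.

Since $Y_i\Omega=0$ for all $u$, we have $R_i\Omega=0$. We may therefore subtract the constant $f(z,+)$ from $f$, which gives
$$|R_i\phi(z)|\le C\,\Omega(z,+)\sum_jm_{ij}\Big(|\nabla_if(z)|+\sum_\pm|\nabla_jf(z,\pm)|\Big).$$
The symmetric matrix $(m_{ij})$ has row sums at most $C\alpha$. Hence $\sum_i\|R_i\phi\|^2\le C\alpha^2\mathcal E_\rho(f)$, and
$$|\partial_u\mathcal E_\rho(f)|\le C\alpha\,\mathcal E_\rho(f).\tag{2.2}$$

(c) Denote by unprimed and primed letters the values at the two ends of an edge of the cube. Then
$$\begin{aligned}\partial_u\operatorname{Ent}_\rho(f^2)&=2\langle\phi\log f^2,X\phi\rangle-2\langle f^2\Omega,X\Omega\rangle\\&=\sum_{\rm edges}\Omega\Omega'(\psi-\psi')\Big[ff'\log\frac{f^2}{f'^2}-f^2+f'^2\Big].\end{aligned}$$
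The bracket is continuous and homogeneous of degree two on $\mathbb R^2$, and it vanishes at least to second order on the diagonal. So its absolute value is at most $C(f-f')^2$, and
$$|\partial_u\operatorname{Ent}_\rho(f^2)|\le C\alpha\,\mathcal E_\rho(f).\tag{2.3}$$

(d) The flow is invertible, and $\sigma(\rho_u)$ is continuous, positive and at most $C$. By (a), (2.2) and (2.3), the functions $\log\sigma(\rho_u)$ and $\log\lambda_1(\rho_u)$ are Lipschitz in $u$, with derivatives bounded by $C\varepsilon\sigma(\rho_u)^{-p}$. Thus $|\partial_u\sigma(\rho_u)^p|\le C\varepsilon$, which gives the first assertion.

If $\varepsilon\sigma(\rho^0)^{-p}$ is small, then $\sigma(\rho_u)^p\ge\sigma(\rho^0)^p/2$ for all $u$. The second assertion follows. ∎

## 3. One-dimensional case. Asymptotic estimates

From now on, set
$$N=\beta^2/4,\qquad V(y)=N(y^2-1)^2,\qquad\theta=\frac{\pi e^N}{2\sqrt2\,N}.$$
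The substitution $x=\sqrt{\beta/2}\,y$, $\omega=\sqrt{\beta/2}\,\eta$ turns $D(f)/\kappa_\beta$ into $\mathcal E(f):=\theta\,\mu(|\nabla f|^2)$, where now
$$\mu(dy)\propto\exp\Big[-\sum_iV(y_i)+K\sum_{\langle ij\rangle\subset\Lambda}y_iy_j+\sum_ih_iy_i\Big]dy,\qquad h_i=K\sum_{j\sim i,\ j\notin\Lambda}\eta_j .$$

We use freely the Bakry–Émery, Holley–Stroock and Brascamp–Lieb inequalities [21], and the fact that $\operatorname{Var}F\le\operatorname{Ent}F^2$ for $F\ge0$.

We also need a standard covariance bound. Let a density $e^{-\mathcal U}$ on $\mathbb R^n$, or on an interval, satisfy $\partial_{ii}\mathcal U\ge M_{ii}$ and $|\partial_{ij}\mathcal U|\le-M_{ij}$ for $i\ne j$, with $M$ positive definite. Then
$$|\operatorname{Cov}(\varphi,y_j)|\le\sum_l(M^{-1})_{jl}\,E|\partial_l\varphi| .\tag{3.1}$$
Indeed, $\operatorname{Cov}(\varphi,y_j)=\int_0^\infty E\langle\nabla\varphi,\nabla P_ry_j\rangle\,dr$ for the associated diffusion, and synchronous coupling gives $|\partial_lP_ry_j|\le(e^{-rM})_{jl}$.

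To a spin $y$ we attach a *label* $\xi$ and a *sign* $s$. Fix $A\ge72$, and put $\ell=AN$ and $a=3/4$. Fix a smooth nondecreasing function $\zeta$ with $\zeta(-x)=1-\zeta(x)$ and $\zeta(x)=1$ for large $x$.

- Given $y$, the label is Gaussian with mean $y$ and variance $1/\ell$, conditioned to lie in $[-a,a]$. Write its density as $\exp[\ell\xi y-\ell\xi^2/2-\Psi(y)]$.
- Given $(y,\xi)$, the sign equals $1$ with probability $q(\xi)=\zeta(\sqrt N\xi)$, and $-1$ otherwise.

Let
$$\Gamma=\sqrt{\frac{\pi}{2(1-4/A)}}\int\zeta'(x)^2e^{2x^2/(1-4/A)}\,dx .$$
We can make $\Gamma$ as close to $1$ as we wish, by taking $\zeta'$ to be a cutoff of $\sqrt{2/\pi}\,e^{-2x^2}$ and then taking $A$ large. Constants $c,C$ may depend on $d,K,A,\zeta$. The symbol $o(1)$ refers to $N\to\infty$, and $N$ is always large.

For $|y|\le a$ the density of $\xi$ is at most $\sqrt\ell$, so $\Psi''=\ell^2\operatorname{Var}(\xi|y)\ge\ell/12\ge6N$. Since $V''=N(12y^2-4)$ and $\Psi''\ge0$ everywhere, we obtain
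$$(V+\Psi)''\ge2N\quad\text{on }\mathbb R.\tag{3.2}$$
Gaussian estimates and monotonicity in $y$ also give
$$P(\xi<\tfrac14\,|\,y)\le e^{-2N}\quad(y\ge\tfrac12),\qquad E(a-\xi\,|\,y)\le8/\ell\quad(y\ge\tfrac78).\tag{3.3}$$

**Lemma 3.1.** *Let $y$ have law $\nu\propto e^{-V+\Phi}dy$, where $\Phi(0)=0$, $\Phi'(0)=t$ and $0\le\Phi''\le C/N$. For a smooth bounded $g>0$, put*
$$I=\theta\,\nu(g'^2),\quad F=E(g^2|\xi)^{1/2},\quad F^\pm=E(g^2|s=\pm1)^{1/2},\quad p^\pm=P(s=\pm1).$$
*The following estimates are uniform in $\Phi$ and $g$.*

*(1) For $|t|\le N^{1/3}$,*
$$p^\pm=(1+o(1))\frac{e^{\pm t}}{2\cosh t},\qquad E(|\xi-as|\,|\,s)=o(1),\qquad E(|y\mp1|\,|\,\xi=\pm a)=o(1).$$

*(2) For $t$ in a fixed bounded set,*
$$\sqrt{p^+p^-}\,(F^+-F^-)^2\le(1+o(1))I,\qquad E\operatorname{Ent}(F^2|s)\le o(1)I,$$
$$\theta\,Eq'(\xi)^2=(\Gamma+o(1))\sqrt{p^+p^-},\qquad E[q(1-q)]\le Ce^{-N}.$$

*(3) For all real $t$,*
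$$E|\xi-a\operatorname{sgn}t|\le Ce^{-|t|}+o(1),$$
$$\operatorname{Var}F\le(Ce^{-|t|}+o(1))I,\qquad\operatorname{Ent}F^2\le(Ce^{-|t|/2}+o(1))I .$$

*Proof.* By symmetry let $t\ge0$. Put $W=V-\Phi$ and $Q=\nu(y<0)$.

(a) Since $ty\le\Phi(y)\le ty+Cy^2/N$, we have $\int e^{-W}\ge cN^{-1/2}e^t$ and
$$\nu(y<7/8)\le Ce^{-t}+e^{-cN},\qquad\nu(|y|<7/8)\le e^{-cN}.$$
With (3.3), this proves the first bound in (3), and it shows that $P(s\ne\operatorname{sgn}y)\le e^{-cN}$. For $t\le\sqrt N$, Laplace's method gives
$$\int_{\pm y>0}e^{-W}=\sqrt{\tfrac{\pi}{4N}}\,e^{\pm t+O(t^2/N)+o(1)},\qquad\int_{-1/2}^{1/2}e^{W}=\sqrt{\tfrac{\pi}{2N}}\,e^{N+O(t^2/N)+o(1)}.\tag{3.4}$$
The first two assertions of (1) follow.

Given $\xi$, the spin $y$ has potential $W_\xi=W+\Psi-\ell\xi y$, and $W_\xi''\ge N$. By (3.3), $W'_{\pm a}(\pm1)=O(N^{1/3})$. This gives the third assertion of (1).

In the last two expectations of (2), the region $|y|>1/2$ is negligible by (3.3). On the remaining region, the density of $\xi$ at $x/\sqrt N$ is
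$$(1+o(1))\,e^{-N}(1-4/A)^{-1/2}e^{2x^2/(1-4/A)}\Big/\int e^{-W},$$
locally uniformly in $x$, by dominated convergence. Together with (3.4), this proves both estimates.

(b) Let $g_\pm=\nu(g^2|\pm y>0)^{1/2}$ and $\tilde g=g_{\operatorname{sgn}y}$. On $[0,1]$, add to $W$ the function $\int_y^1(z-y)\,(V''(z)^-+2)\,dz$. It takes values in $[0,N/3+1]$, and the new potential has second derivative at least $1$ on $[0,\infty)$. The negative half-line is similar. Thus both conditioned measures have logarithmic Sobolev constant at least $ce^{-N/3}$. Since $\nu((g-\tilde g)^2)\le2E\operatorname{Var}(g|\operatorname{sgn}y)$, we get
$$\operatorname{Ent}g^2-\operatorname{Ent}\tilde g^2+\nu((g-\tilde g)^2)\le e^{-N/2}I.\tag{3.5}$$

Let $y_\pm$ be samples from the two conditioned measures. By the triangle and Cauchy–Schwarz inequalities,
$$(g_+-g_-)^2\le E(g(y_+)-g(y_-))^2\le\mathcal R\,\nu(g'^2),$$
where
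$$\mathcal R=\sum_\pm\frac1{\nu(\pm y>0)}\iint_{0<z<y}e^{W(\pm z)-W(\pm y)}\,dz\,dy .$$
Let $t\le\sqrt N$. The part $z<1/2$ of $\mathcal R$ is at most $\int e^{-W}\int_{-1/2}^{1/2}e^W$. On the rest, the exponent is at most $9N/16+C\sqrt N$, and $W'(y)\operatorname{sgn}y\ge|y|^3$ for $|y|\ge2$. So the rest is at most $e^{2N/3}$, and (3.4) yields
$$(g_+-g_-)^2\le2\cosh t\;e^{Ct^2/N+o(1)}\,I,\qquad t\le\sqrt N.\tag{3.6}$$

(c) Let $t$ be bounded. By (3.5) and (3.6),
$$|F^\pm-g_\pm|\le C\|g-\tilde g\|_2+C\,P(s\ne\operatorname{sgn}y)^{1/2}|g_+-g_-|\le e^{-cN}\sqrt I .$$
This proves the first bound in (2).

Let $\mathcal H_p(u,v)$ be the entropy of $(u^2,v^2)$ under the weights $(p,1-p)$. For $p$ in a compact subset of $(0,1)$, homogeneity gives $|\nabla_{u,v}\mathcal H|\le C|u-v|$ and $|\partial_p\mathcal H|\le C(u-v)^2$. Hence
$$\begin{aligned}E\operatorname{Ent}(F^2|s)&\le E\operatorname{Ent}(g^2|s)\\&\le e^{-N/2}I+\mathcal H_{1-Q}(g_+,g_-)-\mathcal H_{p^+}(F^+,F^-)\le o(1)I .\end{aligned}$$

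(d) It remains to prove the last two bounds in (3). By Jensen's inequality, $\operatorname{Var}F\le\operatorname{Var}g$ and $\operatorname{Ent}F^2\le\operatorname{Ent}g^2$. The two-point inequalities [20] give
$$\operatorname{Var}\tilde g\le Q(g_+-g_-)^2,\qquad\operatorname{Ent}\tilde g^2\le CQ\log(e/Q)(g_+-g_-)^2.\tag{3.7}$$
For $t\le\sqrt N$ we have $Q\asymp e^{-2t}$, so (3.5)–(3.7) suffice.

Next let $\sqrt N\le t\le N^2$. Then $Q\le1/2$ and $\log(1/Q)\le CN^3$. Let $m\le N$ minimize $W$ on $[1,\infty)$. The function $W$ decreases on $(-\infty,-1]$ and on $[0,m]$, and increases on $[m,\infty)$. For $-1\le y\le z\le0$,
$$W(z)-W(y)\le\min\{N,2N(z-y)\}-\sqrt N(z-y)+1\le N-\sqrt N/2+1 .$$
So the last bound holds whenever $z$ lies between $m$ and $y$. Also $W'(y)\operatorname{sgn}y\ge|y|^3$ for $|y|\ge N$. Therefore
$$Q\mathcal R\le\int e^{W(z)}\min\Big\{\int_{-\infty}^ze^{-W},\int_z^\infty e^{-W}\Big\}\,dz\le CN^2e^{N-\sqrt N/2}.$$
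Both quantities in (3.7) are thus $o(1)I$.

Finally let $t\ge N^2$. The minimizer of $W_\xi$ exceeds $N^{1/4}$, and $W_\xi''\ge N\vee(V''-1)$. The Brascamp–Lieb inequality gives $\operatorname{Var}(y|\xi)=o(1/N)$. The potential of $\xi$ on $[-a,a]$ therefore has second derivative $\ell-\ell^2\operatorname{Var}(y|\xi)\ge\ell/2$. By (3.1),
$$|F'|=\frac{\ell\,|\operatorname{Cov}(g^2,y|\xi)|}{2F}\le A\,E(g'^2|\xi)^{1/2}.$$
Hence $\operatorname{Var}F\le\operatorname{Ent}F^2\le(4/\ell)EF'^2=o(1)I$. ∎

## 4. Logarithmic Sobolev inequality. Lower estimate

Let $y\sim\mu$, and attach labels and signs independently at all sites. The estimates of this section are uniform in $\Lambda$ and in $h\in\mathbb R^\Lambda$.

It suffices to consider smooth $f>0$ that are constant outside a compact set. Put
$$F=E(f^2|\xi)^{1/2},\qquad f_k=E(f^2|y_k,\xi_{\setminus k})^{1/2},\qquad I_k=\theta\,E(\partial f_k/\partial y_k)^2,$$
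$$\tau_k(\xi)=h_k+K\sum_{j\in\Lambda,\ j\sim k}E(y_j\,|\,y_k=0,\xi_{\setminus k}),\qquad\bar\tau_k=\tau_k(0).$$

**Lemma 4.1.** *(1) The density $e^H$ of $\xi$ satisfies $|\partial_j\partial_kH|\le Ce^{-3|j-k|}$ for $j\ne k$.*

*(2) Given $\xi_{\setminus k}$, the law of $y_k$ has the form in Lemma 3.1, with $t=\tau_k(\xi)$. Moreover $|\tau_k-\bar\tau_k|\le C$ and $|\bar\tau_k-h_k|\le C\|h\|_\infty/N$.*

*(3) We have $\sum_kI_k\le(1+o(1))\mathcal E(f)$ and $\operatorname{Ent}f^2\le\operatorname{Ent}F^2+o(1)\mathcal E(f)$.*

*Proof.* Let $\mathsf A$ be the adjacency matrix of $\mathbb Z^d$. By (3.2), inequality (3.1) applies to the law of $y$ given $\xi$, or given $(y_k,\xi_{\setminus k})$. The entries of $M^{-1}$ are then bounded by those of $G=(2N-K\mathsf A)^{-1}$. The Neumann series gives
$$G_{jj}\le1/N,\qquad G_{jl}\le CN^{-2}e^{-3|j-l|}\quad(j\ne l).\tag{4.1}$$
Since $\partial_j\partial_kH=\ell^2\operatorname{Cov}(y_j,y_k|\xi)$, part (1) follows.

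For (2), take
$$\Phi(z)=h_kz+\log E\Big(e^{Kz\sum_{j\sim k}y_j}\,\Big|\,y_k=0,\ \xi_{\setminus k}\Big).$$
Then $\Phi''$ is a variance, bounded by $C/N$. The mean $E(y_j|y_k=0,\xi_{\setminus k})$ has derivatives bounded by $\ell G_{jl}$ in $\xi_l$ and by $G_{jl}$ in $h_l$. By symmetry it vanishes when $\xi=0$ and $h=0$. This proves (2).

For (3), condition on $(y_k,\xi_{\setminus k})$ and differentiate:
$$\partial_kf_k^2=E(2f\partial_kf|\cdot)+K\sum_{j\sim k}\operatorname{Cov}(f^2,y_j|\cdot).$$
By (3.1) and the Cauchy–Schwarz inequality, $\|\partial_kf_k\|_2\le\sum_l(\mathrm{Id}+K\mathsf AG)_{kl}\|\partial_lf\|_2$. The matrix has norm $1+O(1/N)$. The entropy bound is the Bakry–Émery criterion for the law of $y$ given $\xi$. ∎

Since $F^2=E(f_k^2|\xi)$, Lemma 3.1 applies at site $k$, conditionally on $\xi_{\setminus k}$, with $g=f_k$.

We now keep only the signs at sites where the field is moderate. Let $R_0$ be large and $R_0\le R\le N^{1/4}$. Put
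$$S=S_R=\{k\in\Lambda:|\bar\tau_k|\le R\},$$
and let $\rho_R$ be the law of $s=(s_k)_{k\in S}$. Define $\xi^s_k=as_k$ on $S$ and $\xi^s_k=a\operatorname{sgn}\bar\tau_k$ off $S$. By parts (1) and (3) of Lemma 3.1,
$$E\big(|\xi_k-\xi_k^s|\,\big|\,\xi_{\setminus k},s\big)\le\delta:=Ce^{-R}+o(1),\qquad k\in\Lambda.\tag{4.2}$$
The constants $C$ in this section do not depend on $R$. We write $\operatorname{Var}_k$ and $\operatorname{Ent}_k$ for variance and entropy given $(\xi_{\setminus k},s)$.

Call a positive function $\varphi(\xi_{\setminus k})$ *$k$-local* if $|\partial_j\log\varphi|\le Ce^{-3|j-k|}$ for all $j$. By Lemma 4.1(1), the conditional density of $\xi_k$ at a point of its support is $k$-local, with or without conditioning on $s_k$. So are $p_k^\pm=P(s_k=\pm1|\xi_{\setminus k})$.

A $k$-local function satisfies $\sup\varphi\le C\inf\varphi$. By (4.2), it also satisfies
$$E(\varphi\,|\,s_{\setminus k})=(1+O(\delta))\,\varphi(\xi^s).\tag{4.3}$$

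We recall Dobrushin's comparison theorem [22]. Let $m,\tilde m$ be probability measures on a finite product of compact subsets of $\mathbb R$, with one-site conditional laws $m_k,\tilde m_k$. Suppose that the Wasserstein distances satisfy
$$W_1\big(m_k(\cdot|\xi),m_k(\cdot|\xi')\big)\le\sum_j\mathsf C_{kj}|\xi_j-\xi_j'|,$$
where $\mathsf C$ has row sums less than $1$. Then
$$|\tilde m(\varphi)-m(\varphi)|\le\sum_{j,l}\operatorname{Lip}_j(\varphi)\,(\mathrm{Id}-\mathsf C)^{-1}_{jl}\ \tilde m\big[W_1(m_l,\tilde m_l)\big].\tag{4.4}$$

**Lemma 4.2.** *Let $\Delta\subset\Lambda$ and $k\in\Lambda\setminus\Delta$.*

*(1) Let $m$ be the law of $\xi$ given $(\xi_\Delta,s)$, and let $\tilde m=F^2m/m(F^2)$. If $\varphi$ is $k$-local and $m(\varphi)=1$, then*
$$m(F^2)\,|\tilde m(\varphi)-1|^2\le C\sum_{l\notin\Delta}e^{-2|k-l|}\,m(\operatorname{Var}_lF).$$

*(2) For $j\in\Delta$, the logarithm of the density of $\xi_k$ given $(\xi_\Delta,s_{\setminus k})$ is Lipschitz in $\xi_j$ with constant $Ce^{-2|j-k|}$. In particular, $|\nabla_jt_k^{\rho_R}|\le Ce^{-2|j-k|}$ for $j,k\in S$.*

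*Proof.* Changing $\xi_j$ to $\xi'_j$ tilts $m_l$ by the exponential of a function with Lipschitz constant $Ce^{-3|j-l|}|\xi_j-\xi_j'|$. The covariance of two $1$-Lipschitz functions under $m_l$ is at most $\operatorname{Var}_l\xi_l\le2\delta$. So we may take $\mathsf C_{lj}=C\delta e^{-3|j-l|}$. For small $\delta$ this gives $(\mathrm{Id}-\mathsf C)^{-1}_{jl}\le2e^{-2|j-l|}$.

For (1), the bound of total variation by Hellinger distance yields
$$W_1(m_l,\tilde m_l)\le2\big(\operatorname{Var}_lF/m_l(F^2)\big)^{1/2}.$$
By Jensen's inequality, its $\tilde m$-mean is at most $2(m(\operatorname{Var}_lF)/m(F^2))^{1/2}$. Now apply (4.4) and the Cauchy–Schwarz inequality.

For (2), the ratio of the densities at $z$ and at $0$ is
$$E\big(e^{H(z,\cdot)-H(0,\cdot)}\,\big|\,\xi_k=0,\ \xi_\Delta,\ s_{\setminus k}\big).$$
The integrand is $k$-local. Apply (4.4) to the conditional laws for two values of $\xi_j$, and then normalize the densities. For the last assertion take $\Delta=\{j\}$, and note that conditioning on $s_j$ produces a mixture over $\xi_j$. ∎

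**Proposition 4.3.** *Let $\varepsilon>0$. If $R_0$ is large enough, and then $N$ is large enough,*
$$\frac{\kappa_\beta}{\sigma(U_\Lambda^\omega)}\le(1+\varepsilon)\max_{R_0\le R\le2R_0}\frac1{\sigma(\rho_R)}+\varepsilon$$
*for all $\Lambda$ and $\omega$. The same holds for $\lambda_1$. The reciprocal constants of $\rho_R$ are read as $0$ when $S_R$ is empty.*

*Proof.* Let $R_0\le R\le2R_0$ and $\bar f=E(f^2|s)^{1/2}$.

(a) *Entropy.* Let $m$ be the law of $\xi$ given $s$, and let $\tilde m=F^2m/m(F^2)$. Order the sites. Let $\nu_k$ and $\tilde\nu_k$ be the laws of $\xi_k$ given $\xi_{<k}$ under $m$ and $\tilde m$, and let $\hat\nu_k=\tilde m(m_k|\xi_{<k})$. The chain rule gives
$$\operatorname{Ent}_mF^2=m(F^2)\sum_k\tilde m[\mathrm{KL}(\tilde\nu_k|\nu_k)].$$
The entropy inequality, applied to $\log(d\hat\nu_k/d\nu_k)$, gives
$$\begin{aligned}\mathrm{KL}(\tilde\nu_k|\nu_k)&\le2\,\mathrm{KL}(\tilde\nu_k|\hat\nu_k)+\log\hat\nu_k(d\hat\nu_k/d\nu_k)\\&\le2\,\mathrm{KL}(\tilde\nu_k|\hat\nu_k)+\|d\hat\nu_k/d\nu_k-1\|_\infty^2 .\end{aligned}$$
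By joint convexity, the first term contributes at most $2m(\operatorname{Ent}_kF^2)$. For the second, use Lemma 4.2(1) with $\Delta=\{j:j<k\}$ and $\varphi=(dm_k/d\nu_k)(z)$. Summing over $k$, and using $\operatorname{Var}_lF\le\operatorname{Ent}_lF^2$, we obtain
$$\operatorname{Ent}_mF^2\le C\sum_km(\operatorname{Ent}_kF^2).$$
Now average over $s$. Apply Lemma 3.1(2) on $S$, Lemma 3.1(3) off $S$, and then Lemma 4.1(3). This gives
$$\operatorname{Ent}_\mu f^2\le\operatorname{Ent}_{\rho_R}\bar f^2+(Ce^{-R_0/2}+o(1))\,\mathcal E(f).\tag{4.5}$$

(b) *Energy.* Fix $k\in S$ and $s_{\setminus k}$. Let $m$ now be the law of $\xi_{\setminus k}$ given $s_{\setminus k}$. Let $m^\pm$ and $m^0$ be the probability measures proportional to $p_k^\pm m$ and $\sqrt{p_k^+p_k^-}\,m$. With $F_k^\pm=E(F^2|\xi_{\setminus k},s_k=\pm1)^{1/2}$, we have $\bar f(s^{k\pm})=\|F_k^\pm\|_{L^2(m^\pm)}$.

The density $\varphi=dm^0/dm^\pm$ is $k$-local, and
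$$\|F_k^\pm\|^2_{L^2(m^0)}-\bar f(s^{k\pm})^2=E\big(F^2(\varphi-1)\,\big|\,s^{k\pm}\big).$$
Divide by the sum of the two norms and apply Lemma 4.2(1). It follows that
$$|\nabla_k\bar f|\le\|F_k^+-F_k^-\|_{L^2(m^0)}+C\sum_\pm\Big[\sum_le^{-2|k-l|}E(\operatorname{Var}_lF\,|\,s^{k\pm})\Big]^{1/2}.$$

The weight of this edge in $\mathcal E_{\rho_R}$ is $\rho_R(s_{\setminus k})\sqrt{m(p_k^+)m(p_k^-)}$. By (4.3), it is at most
$$(1+C\delta)\,\rho_R(s_{\setminus k})\,m\Big(\sqrt{p_k^+p_k^-}\Big).$$
It is also at most $Ce^R\rho_R(s^{k\pm})$. Use the first bound, with Lemma 3.1(2), for the main term, and the second bound for the error term. We get
$$\mathcal E_{\rho_R}(\bar f)^{1/2}\le(1+Ce^{-R_0}+o(1))\Big(\sum_kI_k\Big)^{1/2}+C\Big(e^R\sum_lE\operatorname{Var}_lF\Big)^{1/2}.\tag{4.6}$$

(c) *Choice of $R$.* By parts (2) and (3) of Lemma 3.1,
$$e^R\sum_lE\operatorname{Var}_lF\le C\sum_{l:\,|\bar\tau_l|>R}e^{R-|\bar\tau_l|}I_l+o(1)\sum_lI_l .$$
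The $I_l$ do not depend on $R$. Hence the average of the first sum on the right over $R\in[R_0,2R_0]$ is at most $R_0^{-1}\sum_lI_l$. By (4.5), (4.6) and Lemma 4.1(3), for each $f$ there is an $R$ such that
$$\mathcal E_{\rho_R}(\bar f)\le(1+\varepsilon)\mathcal E(f),\qquad\operatorname{Ent}_\mu f^2\le\operatorname{Ent}_{\rho_R}\bar f^2+2\varepsilon\,\mathcal E(f).$$
This proves the assertion for $\sigma$. For $\lambda_1$, take $f=1+u\varphi$, divide by $u^2$, and let $u\to0$ along a sequence for which the set $S_R$ is constant. ∎

## 5. Logarithmic Sobolev inequality. Upper estimate

We must now turn a function of the signs into a function of the spins. Multilinear interpolation has the right energy. However, it can lose a fraction of the $L^2$-norm at every site, and then it does not preserve entropy in a large volume. We therefore interpolate one site at a time and restore the conditional norm at each step.

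**Proposition 5.1.** *Let $\|\eta\|_\infty\le B$, and let $\rho$ be the law of all the signs. Then, uniformly in $\Lambda$ and $\eta$,*
$$\frac1{\sigma(\rho)}\le(\Gamma+o(1))\frac{\kappa_\beta}{\sigma(U_\Lambda^\omega)}+o(1).$$
*The same holds for $\lambda_1$.*

*Proof.* Here the constants may depend on $B$. By Lemma 4.1(2), the $\tau_k$ are bounded. Thus Lemma 3.1(2) applies at every site, and Lemma 4.2 applies with $S=\Lambda$.

(a) *Construction.* Number the sites $1,\dots,n$, and let $g_0=g(s)$ be given. We define $g_k(\xi_{\le k},s_{>k})$ inductively. At step $k$, put $z=(\xi_{<k},s_{>k})$, $b=\mathbf 1_{\{s_k=1\}}$ and $q=q(\xi_k)$. Define $p$ and $r\ge0$ by
$$p=E(b|z)=E(q|z),\qquad(1+r)^{-2}=\frac{\operatorname{Var}(q|z)}{\operatorname{Var}(b|z)}=1-\frac{E(q(1-q)|z)}{p(1-p)} .$$
Write $g_{k-1}=\alpha(z)+\gamma_k(z)b$, so that $\gamma_k=\nabla_kg_{k-1}$. Set
$$g_k=T_zg_{k-1}:=\alpha+\gamma_kq+\gamma_k\,r\,(q-p).$$
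The linear map $T_z$ preserves the first two moments conditional on $z$.

By Lemma 3.1 we have $c\le p\le1-c$ and $r\le Ce^{-N}$. By Lemma 4.2(2), the derivatives of $r$ and $rp$ in a conditioned label $\xi_j$ are at most $Ce^{-N-2|j-k|}$.

(b) *Energy.* Define
$$a_j^k=\sqrt\theta\,\|\partial_jg_k\|_2\quad(j\le k),\qquad a_j^k=\sqrt\theta\,\|q'(\xi_j)\nabla_jg_k\|_2\quad(j>k).$$
Lemma 3.1(2) and the Cauchy–Schwarz inequality give
$$\sum_j(a_j^0)^2\le(\Gamma+o(1))\,\mathcal E_\rho(g),\qquad\|\gamma_k\|_2\le Ca_k^{k-1}.$$
We claim that, for all $j$,
$$a_j^k\le a_j^{k-1}+Ce^{-N/2}e^{-2|j-k|}\,a_k^{k-1},\tag{5.1}$$
where $|j-k|$ is still the lattice distance.

For $j=k$, this follows from $\partial_kg_k=(1+r)\gamma_kq'$.

For $j<k$, we have
$$\partial_jg_k=T_z(\partial_jg_{k-1})+\gamma_k\,\partial_j[r(q-p)].$$
The first term has the same norm as $\partial_jg_{k-1}$. The second is controlled by (a), since $\sqrt\theta\,e^{-N}\le e^{-N/2}$.

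For $j>k$, let $T^*$ be the map constructed as in (a), but with conditioning on $(z_{\setminus j},\xi_j)$. The law of $\xi_k$ given $z$ is a mixture of such conditional laws. By Lemma 4.2(2), the parameters $r$ and $rp$ of $T^*$ and of $T_z$ therefore differ by at most $Ce^{-N-2|j-k|}$. Consequently
$$|\nabla_jg_k-T^*\nabla_jg_{k-1}|\le Ce^{-N-2|j-k|}\sum_\pm|\gamma_k(z^{j\pm})| .$$
The map $T^*$ is also an isometry for the norm weighted by $q'(\xi_j)^2$. Moreover,
$$\theta\,E(q'(\xi_j)^2|z_{\setminus j})\le C\,P(s_j=\pm1|z_{\setminus j}).$$
This proves (5.1).

Let $\bar a_j=\max_ka_j^k$. Summing (5.1) over the steps gives $\|\bar a\|_{\ell^2}\le\|a^0\|_{\ell^2}+Ce^{-N/2}\|\bar a\|_{\ell^2}$. Hence
$$\theta\,E|\nabla g_n|^2\le\sum_j\bar a_j^2\le(\Gamma+o(1))\,\mathcal E_\rho(g).\tag{5.2}$$

(c) *Entropy.* Given $z$, we can write $g_{k-1}=\alpha'+\gamma_kZ$ and $g_k=\alpha'+\gamma_kZ'$, where $Z=b-p$ and $Z'=(1+r)(q-p)$. Conditionally on $z$, these two variables are centred, have equal variances, and satisfy $E|Z-Z'|\le Ce^{-N}$.

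By homogeneity, normalize $\alpha'^2+\gamma_k^2=1$, and let $\Upsilon(x)=(\alpha'+\gamma_kx)^2\log(\alpha'+\gamma_kx)^2$. Then
$$|\Upsilon'(x)-\Upsilon'(0)|\le C\gamma_k^2,\qquad|x|\le2 .$$
To see this, bound $\Upsilon''$ when $|\gamma_k|\le1/4$, and bound $\Upsilon'$ otherwise. Thus the conditional entropies of $g_k^2$ and $g_{k-1}^2$ differ by at most $Ce^{-N}\gamma_k^2$. Their conditional means agree. Summing over $k$ and using (5.2), we obtain
$$\operatorname{Ent}_\rho g^2\le\operatorname{Ent}g_n^2+o(1)\,\mathcal E_\rho(g).\tag{5.3}$$

(d) *From labels to spins.* Put $f(y)=E(g_n^2|y)^{1/2}$. Given $y$, the labels are independent, and each has a potential with second derivative $\ell$ on $[-a,a]$. Since $\partial_kf^2=\ell\operatorname{Cov}(g_n^2,\xi_k|y)$, inequality (3.1) gives $(\partial_kf)^2\le E((\partial_kg_n)^2|y)$. The Bakry–Émery criterion gives
$$\operatorname{Ent}g_n^2\le\operatorname{Ent}_\mu f^2+(2/\ell)E|\nabla g_n|^2 .$$
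With (5.2) and (5.3), we conclude that
$$\mathcal E(f)\le(\Gamma+o(1))\,\mathcal E_\rho(g),\qquad\operatorname{Ent}_\rho g^2\le\operatorname{Ent}_\mu f^2+o(1)\,\mathcal E_\rho(g).$$
This proves the assertion for $\sigma$. The map $g\mapsto g_n$ is linear and fixes constants, so linearization at $g=1$ proves it for $\lambda_1$. ∎

## 6. Proofs of Theorems 1.1 and 1.2 and some remarks

It remains to compare $\rho_R$ with an Ising measure. A very large boundary value can push nearby spins far outside the wells. We move such sites into the boundary.

**Proposition 6.1.** *Fix a large $R_0$. For each $\Lambda$ and $\eta$ there are $\Lambda'\subset\Lambda$ and $\eta'$, depending on $N$, with the following properties. For $R_0\le R\le2R_0$ we have $S_R\subset\Lambda'$. If $\hat\rho_R$ is the marginal of $\rho_{\Lambda'}^{\eta'}$ on $S_R$, then $\hat\rho_R$ and $\rho_R$ satisfy the hypotheses of Theorem 1.3 with $B=2R_0+C$ and $\varepsilon=o(1)$, uniformly in $\Lambda$, $\eta$ and $R$. If $S_{R_0}=\Lambda$, then $(\Lambda',\eta')=(\Lambda,\eta)$.*

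*Proof.* (a) First use the threshold $R'=N^{1/4}$. Put $\Lambda'=S_{R'}$, and define $\xi^s$ for $s\in\{\pm1\}^{\Lambda'}$ as in §4. Let $\xi^+$ correspond to $s\equiv1$. Set $\eta'_j=\eta_j$ outside $\Lambda$, and
$$\eta_j'=E(y_j\,|\,\xi=\xi^+),\qquad j\in\Lambda\setminus\Lambda'.$$
For $j\in\Lambda\setminus\Lambda'$, the bound $\sum_{l\ne j}\ell G_{jl}=O(1/N)$ from (4.1) shows that $E(y_j|\xi^s)=\eta_j'+o(1)$. For $j\in\Lambda'$, Lemma 3.1(1) gives $E(|y_j-s_j|\,|\,\xi^s)=o(1)$.

Moreover, $E(y_j|y_k,\xi_{\setminus k})$ is $O(1/N)$-Lipschitz in $y_k$ for $j\ne k$. Therefore, for $k\in\Lambda'$,
$$\tau_k(\xi^s)=t_k'(s)+o(1),$$
where $t_k'$ is the local field of $\rho':=\rho_{\Lambda'}^{\eta'}$. At the threshold $R'$ we have $\delta=o(1)$. So (4.3), applied to $p_k^\pm$, and Lemma 3.1(1) give
$$t_k^{\rho_{R'}}=t_k'+o(1),\qquad|t_k'-\bar\tau_k|\le C.\tag{6.1}$$

(b) The measures $\rho_R$ and $\hat\rho_R$ are the marginals of $\rho_{R'}$ and $\rho'$ on $S=S_R$. For a measure with local fields $t_k$, the local field of its marginal at $k\in S$ is
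$$\tfrac12\log E\big(e^{2t_k}\,\big|\,s_{S\setminus k},\ s_k=-1\big).\tag{6.2}$$
In both cases it is bounded by $2R_0+C$.

Under $\rho'$, the spins outside $S$ have local fields of absolute value at least $R-C$. Given $s_S$, their Dobrushin matrix is thus at most $Ce^{-R}\mathsf A$. We apply (4.4) twice to the expectation in (6.2).

First, compare two values of $s_j$. This gives $|\nabla_jt_k^{\hat\rho_R}|\le Ce^{-2|j-k|}$. By Lemma 4.2(2), the same bound holds for $\rho_R$.

Second, compare $\rho'(\cdot|s_S)$ with $\rho_{R'}(\cdot|s_S)$. By (6.1), this gives $t_k^{\rho_R}-t_k^{\hat\rho_R}=o(1)$.

Finally, $\min\{o(1),Ce^{-2|j-k|}\}\le o(1)e^{-|j-k|}$. ∎

We use the following known facts about the Ising model. Its free-boundary susceptibility $\chi(K)$ is finite exactly when $K<K_c$ [23], [24]. In that case, [5; Theorem 1.1] provides a constant $C_K$ such that, for all $\Lambda$ and all real $\eta$,
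$$\operatorname{Ent}_{\rho_\Lambda^\eta}g^2\le C_K\sum_i\rho_\Lambda^\eta\big((\nabla_ig)^2\big).\tag{6.3}$$
Since $\mathcal E_\rho(g)=\sum_i\rho\big((\nabla_ig)^2/(2\cosh t_i^\rho)\big)$, this bounds $\sigma$ from below when the local fields are bounded.

*Proof of Theorem 1.1.* Given $\varepsilon>0$, choose $\zeta$ and $A$ with $\Gamma<1+\varepsilon$. By Lemma 4.1(2), $S_{R_0}=\Lambda$ for large $R_0$. Let $\rho$ be the law of all the signs, and put $x=\sigma(U_\Lambda^\omega)/\kappa_\beta$. For large $N$, Propositions 4.3 and 5.1 give
$$\frac1x\le\frac{1+\varepsilon}{\sigma(\rho)}+\varepsilon,\qquad\frac1{\sigma(\rho)}\le\frac{1+\varepsilon}x+\varepsilon .$$
By Proposition 6.1 and Theorem 1.3, $\sigma(\rho)=\sigma(\rho_\Lambda^\eta)+o(1)$ uniformly. Also, $\sigma(\rho_\Lambda^\eta)$ is bounded above in terms of $d,K,B$ alone. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the first assertion.

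The same argument works for $\lambda_1$ on any family of pairs $(\Lambda,\eta)$ for which $\eta$ is bounded and $\sigma(\rho_\Lambda^\eta)$ is bounded below. By (6.3), this covers all pairs with $\|\eta\|_\infty\le B$ when $K<K_c$. For any $K$, it also covers each single pair. ∎

*Proof of Theorem 1.2.* (a) Apply the preceding proof to each fixed pair $(\Lambda,\eta)$. Only finitely many $\eta_j$ matter, so $\eta$ may be taken bounded. This gives
$$\varlimsup_{\beta\to\infty}\kappa_\beta^{-1}\inf_{\Lambda,\omega}\sigma(U_\Lambda^\omega)\le\sigma^*(K),\qquad\varlimsup_{\beta\to\infty}\kappa_\beta^{-1}\inf_{\Lambda,\omega}\lambda_1(U_\Lambda^\omega)\le\lambda^*(K).\tag{6.4}$$
Testing with $\sum_is_i$ on large cubes, with $\eta=0$, gives $\sigma^*(K)\le\lambda^*(K)\le2/\chi(K)$. For $K\ge K_c$ both constants vanish, and (6.4) proves the theorem.

(b) Let $K<K_c$. First take $\varepsilon=1$ in Proposition 4.3, and fix $R_0$ accordingly. Inequality (6.3) passes to the marginal $\hat\rho_R$, whose local fields are bounded. Hence $\sigma(\hat\rho_R)\ge c>0$. Propositions 4.3 and 6.1 and Theorem 1.3 then show that
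$$\varliminf_{\beta\to\infty}\kappa_\beta^{-1}\inf_{\Lambda,\omega}\sigma(U_\Lambda^\omega)>0 .$$
By (6.4), $\lambda^*(K)\ge\sigma^*(K)>0$.

Now let $\varepsilon$ be arbitrary. If $g$ depends only on the spins in $S_R$, the Cauchy–Schwarz inequality gives $\mathcal E_{\rho'}(g)\le\mathcal E_{\hat\rho_R}(g)$. Thus $\sigma(\hat\rho_R)\ge\sigma^*(K)$ and $\lambda_1(\hat\rho_R)\ge\lambda^*(K)$. Both parts of Theorem 1.3 now apply, and they give, uniformly,
$$\sigma(\rho_R)\ge\sigma^*(K)-o(1),\qquad\lambda_1(\rho_R)\ge\lambda^*(K)-o(1).$$
Insert these bounds in Proposition 4.3, let $N\to\infty$, and then let $\varepsilon\to0$. This gives the lower bounds matching (6.4). ∎

**Remark 6.2.** The rates $e^{-s_it_i}$ are at least twice the heat-bath rates. The Dobrushin bound $1-2d\tanh K$ for the heat-bath gap and Griffiths' inequality therefore give
$$2(1-2d\tanh K)\le\lambda^*(K)\le\frac2{\chi(K)}\le\frac2{1+2d\tanh K}.$$
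In particular, $\lambda^*(K)=2-4dK+O(K^2)$ as $K\to0$.

**Remark 6.3.** The error in Theorem 1.1 is additive, and we have not obtained a rate of convergence. For $K\ge K_c$, the theorem does not control the relative error in volumes where $\sigma(\rho_\Lambda^\eta)$ is very small.
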